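# Normality Is in the Noise: A Short Proof of the Limit Theorem Behind Density Guidance

Claude

*Autonomous unpublished manuscript*

## Abstract

Density Guidance controls the level of detail in diffusion samples using the quantiles of a statistic built from the score and its divergence. Karczewski, Heinonen and Garg (2025) proved that this statistic is asymptotically standard normal for every isotropic Gaussian mixture with fixed weights. We give a three-step proof of their theorem. The statistic differs from a standardized chi-squared variable by a remainder that has mean zero, by Bayes' rule, and is bounded above, by Jensen's inequality. These two facts bound its absolute mean, with no case analysis or tail estimate. The proof also gives an explicit error of $4H/\sqrt{2D}$, where $H$ is the entropy of the weights and $D$ is the dimension. The theorem therefore extends to $H=o(\sqrt D)$, and we show that this range cannot be enlarged to $O(\sqrt D)$.

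## 1 Introduction

The likelihood that a diffusion model assigns to an image is closely tied to how detailed the image is. *Density Guidance* (Karczewski et al., 2025) exploits this by prescribing how the log-density changes during sampling. To decide which rates of change are typical, it treats

$$
h(x)=\frac{\sigma_t^2\left(\Delta\log p_t(x)+\|\nabla\log p_t(x)\|^2\right)}{\sqrt{2D}} \tag{1}
$$

as standard normal when $x\sim p_t$. Theorem 1 of that paper justifies this for Gaussian mixtures, and hence for diffused finite datasets. It assumes no separation between the components and no bound on their means.

The original proof, which is the only one we know of, writes $h$ as a standardized chi-squared variable plus a remainder. Most of its effort goes into showing that the remainder is rarely very *negative*. It conditions on the component, splits a sum by sign, reduces the negative terms to a minimum, and applies a union bound and a Gaussian tail bound. A further inequality then removes the dependence on the distances between the means.

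We observe that all of this can be skipped. The remainder has mean zero, so its negative part has the same expectation as its positive part, and the positive part takes one line to bound.

Our contributions are

- a short, self-contained proof of the theorem, with an explicit error bound (Section 3);
- an extension to arbitrary data distributions, and an example showing that the entropy range covered by the proof is optimal (Section 4).

Section 3 can be read on its own and does not use the appendices.

## 2 Background

Logarithms are natural, and $r^+=\max(r,0)$. The entropy of a probability vector $\pi=(\pi_1,\dots,\pi_K)$ is $H(\pi)=\sum_k\pi_k\log(1/\pi_k)\le\log K$.

### 2.1 Diffusion models and Gaussian mixtures

A diffusion model corrupts a data point $x_0\in\mathbb R^D$ into $\alpha_tx_0+\sigma_t\varepsilon$, where $\varepsilon\sim\mathcal N(0,I_D)$ (Song et al., 2021). We fix $t$ and drop it from the notation. For data supported on $K$ points, the noisy density is $p=\sum_j\pi_jp_j$, where $p_j$ is the density of $\mathcal N(\mu_j,\sigma^2I_D)$.

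### 2.2 The guidance statistic

Differentiation gives

$$
\Delta\log p+\|\nabla\log p\|^2=\frac{\Delta p}{p},
\qquad
\sigma^2\Delta p_j(x)=\left(\frac{\|x-\mu_j\|^2}{\sigma^2}-D\right)p_j(x). \tag{2}
$$

For a mixture, (1) is therefore a standardized average of squared distances to the means, with weights $w_j=\pi_jp_j/p$. The theorem is stated in this form.

## 3 Why is the statistic normal?

The weights $w_j$ are posterior probabilities. So $h$ is the posterior mean of the standardized squared norm of the noise, and a posterior mean is correct on average.

> **One side suffices:** if a random variable $R$ has mean zero, then $\mathbb E|R|=2\,\mathbb E R^+$.

**Theorem 1** (Karczewski et al., 2025). *Let $\Pr(Y=k)=\pi_k$ for $k=1,\dots,K$. Given $Y=k$, let $X\sim\mathcal N(\mu_k,\sigma^2I_D)$. Set*

$$
q_j=\frac{\|X-\mu_j\|^2}{\sigma^2},\qquad
w_j=\frac{\pi_je^{-q_j/2}}{\sum_m\pi_me^{-q_m/2}},\qquad
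h(X)=\frac{\sum_jw_jq_j-D}{\sqrt{2D}}.
$$

*For fixed $K$ and $\pi$, and for any means $\mu_k\in\mathbb R^D$ and any $\sigma>0$, which may depend on $D$, we have $h(X)\xrightarrow{d}\mathcal N(0,1)$ as $D\to\infty$.*

*Proof.* Discard any components of weight zero. The noise $\varepsilon=(X-\mu_Y)/\sigma$ is standard Gaussian, so $q_Y=\|\varepsilon\|^2\sim\chi^2_D$. Write

$$
h(X)=Z_D+\frac{R}{\sqrt{2D}},\qquad
Z_D=\frac{\|\varepsilon\|^2-D}{\sqrt{2D}},\qquad
R=\sum_jw_jq_j-q_Y.
$$

**Step 1: $R$ has mean zero.** By Bayes' rule, $w_j=\Pr(Y=j\mid X)$. Each $q_j$ is a function of $X$, so $\sum_jw_jq_j=\mathbb E[q_Y\mid X]$. Since $q_Y$ is integrable, so is $R$, and $\mathbb ER=0$.

**Step 2: $R$ is bounded above.** By Jensen's inequality and the definition of $w_j$,

$$
e^{R/2}\le\sum_jw_j\,e^{(q_j-q_Y)/2}
=\frac{e^{-q_Y/2}}{\sum_m\pi_me^{-q_m/2}}
\le\frac1{\pi_Y},
$$

where the last inequality keeps only the term $m=Y$. As $\pi_Y\le1$, this gives $R^+\le2\log(1/\pi_Y)$.

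**Step 3: Combine the two.** Since $|R|=2R^+-R$, we get $\mathbb E|R|=2\,\mathbb ER^+\le4H(\pi)$. That is,

$$
\boxed{\;\mathbb E\,\big|h(X)-Z_D\big|\le\frac{4H(\pi)}{\sqrt{2D}}.\;} \tag{3}
$$

The right side tends to zero, and $Z_D\xrightarrow{d}\mathcal N(0,1)$ by the classical central limit theorem. Slutsky's theorem finishes the proof. ∎

**What else does the proof give?** The original statement takes the means to be distinct, which we did not need. Inequality (3) holds for every mixture in every dimension. So $K$ and $\pi$ may also depend on $D$, provided that

$$
H(\pi)=o(\sqrt D). \tag{4}
$$

For example, $\log K=o(\sqrt D)$ suffices, with no lower bound on the weights.

## 4 Beyond fixed mixtures

**What if the data are not discrete?** Let $X=M+\sigma\varepsilon$, where $M$ is any random vector independent of $\varepsilon$, and define $h$ by (1). The same three steps apply, with mutual information in place of entropy:

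$$
\mathbb E\,\big|h(X)-Z_D\big|\le\frac{4\big(I(M;X)+1\big)}{\sqrt{2D}}. \tag{5}
$$

Thus $h(X)$ is asymptotically standard normal whenever a noisy sample carries $o(\sqrt D)$ nats about the clean one. The derivation is in Appendix A.

**Could a longer proof allow more entropy?** Not without further assumptions. For every $c>0$, Appendix B constructs mixtures with $H(\pi)\le c\sqrt D+\log3$ for which $h(X)$ does not converge to $\mathcal N(0,1)$.

## 5 Related Work

Karczewski et al. (2025) is the closest work. The theorem, the chi-squared decomposition and the use of Slutsky's theorem are theirs. Their estimate of the nonnegative terms also contains a one-sided bound, $R\le1/\pi_Y$, which our Step 2 makes logarithmic. The simplification comes from Step 1, which removes the need to analyze the negative terms. Their analysis does give an exponential tail bound for $R$ as a by-product, but the theorem neither states nor requires it. Zilberstein et al. (2026) recall the normal limit from that work and use it for density control under classifier-free guidance.

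The individual tools are classical. Reading $\Delta p/p$ as a posterior moment is the second-order form of Tweedie's formula (see Efron, 2011). Controlling a mean-zero quantity through one of its signs is the device behind Scheffé's lemma (Scheffé, 1947). Step 2 is a form of Gibbs' inequality. Bounding the negative part of a log-likelihood ratio by a constant, as in Appendix A, goes back to Pinsker (1964). Appendix B uses the second-moment method for Gaussian testing (Ingster and Suslina, 2003), with a random codebook in the spirit of Wyner (1975).

Logarithmic and entropic dependence on the data also appears in the theory of diffusion samplers. Li et al. (2025) bound the trace of the posterior covariance of the component mean, with high probability, by a quantity logarithmic in $K$. Aghapour et al. (2026) bound the discretization error in terms of Shannon entropy. Those works study sampling accuracy, whereas we study the law of $h$, and we use none of their results.

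## 6 Conclusion

The limit theorem behind Density Guidance follows from Bayes' rule, one application of Jensen's inequality, and the central limit theorem for $\chi^2_D$. The proof never examines the positions of the means, and it reaches the optimal entropy range. Its finite-dimensional guarantee is modest: for $50{,}000$ equally weighted images with $D=3072$, the bound (3) is about $0.55$. It also concerns the exact noisy density, so learned scores need a separate analysis.

## Appendix A: Derivation for arbitrary data

**Proposition A.1.** *Inequality (5) holds for every distribution $\nu$ of $M$.*

*Proof.* We may assume $I(M;X)<\infty$. Let $p_m$ be the density of $\mathcal N(m,\sigma^2I_D)$, so that $p=\int p_m\,\nu(dm)$. Set $\iota=\log\big(p_M(X)/p(X)\big)$. Then

$$
\mathbb E\iota=I(M;X),\qquad \mathbb Ee^{-\iota}=\iint p(x)\,dx\,\nu(dm)=1.
$$

**Step 1: Mean zero.** The derivatives of $p_m$ are bounded uniformly in $m$, so we may differentiate $p$ under the integral. The posterior of $M$ has density $p_m(X)/p(X)$ with respect to $\nu$. Hence (2) gives

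$$
R:=\sqrt{2D}\,\big(h(X)-Z_D\big)=\mathbb E\big[\|\varepsilon\|^2\mid X\big]-\|\varepsilon\|^2,
$$

and $\mathbb ER=0$.

**Step 2: Upper bound.** By Jensen's inequality for the posterior,

$$
\frac R2=\int\frac{p_m(X)}{p(X)}\log\frac{p_M(X)}{p_m(X)}\,\nu(dm)
\le\log\frac{p_M(X)}{p(X)}=\iota.
$$

**Step 3: Combine the two.** Every real $r$ satisfies $r^+\le r+e^{-r}$. Therefore

$$
\mathbb E|R|=2\,\mathbb ER^+\le4\,\mathbb E\iota^+\le4\big(I(M;X)+1\big).\qquad ∎
$$

## Appendix B: Optimality of the entropy range

**Proposition B.1.** *For every $c>0$ there is a sequence of mixtures in $\mathbb R^D$, with $\sigma=1$ and at most $\lceil e^{c\sqrt D}\rceil+1$ components, for which $h(X)$ does not converge in distribution to $\mathcal N(0,1)$.*

*Proof.* **Step 1: Construct two laws that cannot be perfectly distinguished.** Let $N=\lceil e^{c\sqrt D}\rceil$ and $\tau^2=c/\sqrt D$. For $\mu_1,\dots,\mu_N\in\{-\tau,\tau\}^D$, set

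$$
P_0=\mathcal N(0,I_D),\qquad P_1=\frac1N\sum_{j=1}^N\mathcal N(\mu_j,I_D).
$$

Gaussian integration gives

$$
\int\left(\frac{dP_1}{dP_0}\right)^2dP_0=\frac1{N^2}\sum_{i,j}e^{\mu_i^T\mu_j}.
$$

If all signs are drawn independently and uniformly, the right side has expectation at most

$$
\frac{e^{c\sqrt D}}N+\cosh(\tau^2)^D\le1+e^{c^2/2}=:C,
$$

where we used $\cosh u\le e^{u^2/2}$. Fix a choice of signs for which the integral is at most $C$. By Cauchy–Schwarz,

$$
P_1(A)^2\le C\,P_0(A)\quad\text{for every measurable }A. \tag{6}
$$

Take $X\sim\frac12P_0+\frac12P_1$, and let $Y=0$ label the component with mean $\mu_0=0$. Any repeated means can be merged without changing $h$. Suppose, for a contradiction, that $h(X)\xrightarrow{d}\mathcal N(0,1)$.

**Step 2: Normality forces $h(X)-Z_D\to0$.** Since $h(X)=\mathbb E[Z_D\mid X]$ and $\mathbb EZ_D^2=1$,

$$
\mathbb E\big[(h(X)-Z_D)^2\big]=1-\mathbb E\big[h(X)^2\big].
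$$

Fatou's lemma for convergence in distribution gives $\liminf_D\mathbb E[h(X)^2]\ge1$. So the left side tends to zero.

**Step 3: This distinguishes the two laws.** Define $G(x)=(\|x\|^2-D)/\sqrt{2D}-h(x)$. Expanding $\|\mu_Y+\varepsilon\|^2$ gives

$$
G(X)=\frac c{\sqrt2}\,\mathbf 1\{Y\ne0\}+\frac{2\mu_Y^T\varepsilon}{\sqrt{2D}}+\big(Z_D-h(X)\big).
$$

The middle term has second moment $c/\sqrt D$, and the last term tends to zero in $L^2$ by Step 2. The events $\{Y=0\}$ and $\{Y\neq0\}$ each have probability $1/2$. Hence the sets $A_D=\{x:G(x)>c/(2\sqrt2)\}$ satisfy $P_0(A_D)\to0$ and $P_1(A_D)\to1$, which contradicts (6). ∎
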